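# INCREASING RETURNS TO SET-UPS IN THE WAGNER-WHITIN MODEL WITH RANDOM DEMAND

Claude

*Autonomous unpublished manuscript*

## Abstract

Tunçel and Jackson proved that the optimal cost of the Dynamic Lot Size model is convex in the number of set-ups when unit production costs are stationary. We give sharp limits on this result for random demand on a finite scenario tree, with no shortages and a bound on the number of set-ups in every scenario. With all costs stationary, the optimal expected holding cost can begin with any finite, positive, strictly decreasing sequence. If the forecast needs at most $r$ corrections, the saving from $k$ additional set-ups can be arbitrarily close to $\binom{k}{r+1}$ on any finite range, and it can never grow faster. If every scenario branches at most $r$ times, then $r$ extra set-ups bring the cost down to its convex envelope, and $r-1$ need not. For independent demands the average saving per set-up is nonincreasing, but convexity fails even when they are identically distributed.

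**Keywords:** stochastic lot sizing, scenario trees, number of set-ups, convexity.

---

In the Dynamic Lot Size (DLS) model of Wagner and Whitin [WW58], set-ups have diminishing returns. Tunçel and Jackson [TJ91] proved that the least cost of a plan with $m$ set-ups is convex in $m$ whenever unit production costs are stationary. Their theorem allows any demands, but takes them to be known in advance. In this paper, we show that when demand is revealed over time, set-ups can have *increasing* returns of any polynomial degree, although every cost parameter is stationary. We then prove two inequalities that replace convexity, and our examples show that both are best possible.

Later work has enlarged the class of deterministic costs for which convexity holds. See Aghezzaf and Wolsey [AW92] for nonincreasing production costs, Aggarwal, Schieber and Tokuyama [AST94] for paths with Monge weights, and Chi and Lian [CL26] for a recent algorithm in that setting. Lot sizing on scenario trees is studied in [GANM06] and [GM08], without a limit on the number of set-ups. In multiple stopping problems, where only dates are chosen, the value is concave in the number of exercise rights; see Meinshausen and Hambly [MH04]. Together these results suggest that convexity should survive random demand. We know of no earlier work that decides the question.

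We begin with the model. Let $\Omega$ be a finite set of *scenarios*. Each is a sequence of nonnegative demands $(d_1,\dots,d_n)$ with $d_1>0$, and each has positive probability. Write $D_t=d_1+\dots+d_t$. The *node* $v_t(\omega)$ is the set of scenarios that agree with $\omega$ in periods $1,\dots,t$. The demand of a period is observed before production in that period is decided. A *plan* is given by its cumulative production $X_t$, subject to

$$X_1\le X_2\le\dots\le X_n;\qquad X_t\ge D_t;\qquad X_t\text{ is constant on each node of period }t.$$

The distinct values among $X_1(\omega),\dots,X_n(\omega)$ are the *levels* of the plan in scenario $\omega$. There is one set-up for each level.

Let $h_t\ge0$ be the unit holding cost in period $t$, and let $c\ge0$ be the stationary unit production cost. Put $w_t=h_t$ for $t<n$ and $w_n=h_n+c$. Holding and production then cost $cD_n+\sum_t w_t(X_t-D_t)$. For $m\ge1$ define

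$$V(m):=\min\Big\{E\sum_{t=1}^n w_t(X_t-D_t)\ :\ X\text{ has at most }m\text{ levels in every scenario}\Big\}.$$

Let $\mathcal L$ be the set of all values $D_t(\omega)$, and let $U=\max\mathcal L$. Rounding each $X_t$ down to an element of $\mathcal L$ preserves feasibility and adds no levels (compare [GM08]). So the minimum is attained by a plan with levels in $\mathcal L$. The function $V$ is nonincreasing, and it vanishes for $m\ge n$.

If $m$ set-ups are contracted at a price of $K$ each, the least total expected cost is

$$Y_n(m)=mK+c\,E D_n+V(m).$$

For a single scenario and $m\le n$, this is the function of [TJ91] with stationary set-up costs. It is convex exactly when

$$V(m-1)+V(m+1)\ge 2V(m) \tag{1}$$

for every $m\ge2$. We write

$$G(k):=V(1)-V(k+1)$$

for the saving from $k$ additional set-ups. We look first at independent demands, where a part of convexity remains.

**Proposition 1.** *If $d_1,\dots,d_n$ are independent, then $G(k)/k$ is nonincreasing in $k\ge1$. In particular, (1) holds for $m=2$.*

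**Proof:** Let $V_t(m)$ be the optimum for periods $t,\dots,n$ alone, with period $t$ counted as one of the $m$ set-ups. Put $V_t(0)=\infty$ for $t\le n$, and $V_{n+1}\equiv0$. Replacing $X_t$ by the least of $X_1,\dots,X_t$ that is at least $D_t$ shows that set-ups may be postponed until stock is insufficient. By independence,

$$V_t(m)=\min_{x\ge0}\{\gamma_t(x)+E\,V_\tau(m-1)\}. \tag{2}$$

Here $x$ is the stock left at the end of period $t$. The next set-up falls in the first period $\tau>t$ with $d_{t+1}+\dots+d_\tau>x$, where $\tau=n+1$ if there is none. The term $\gamma_t(x)$ is the expected cost of periods $t,\dots,\tau-1$. Put $G_t(k)=V_t(1)-V_t(k+1)$.

We claim that $G_t(k)\ge G_{t+1}(k)$. Both sides vanish for $t=n$, so let $t<n$. Let $u_j$ be the largest value of $d_j$. The best plan from period $t$ with one set-up leaves stock $\sum_{j>t}u_j$. Take an optimal plan for $V_{t+1}(k+1)$ that leaves a fixed stock $x$ in period $t+1$. We may assume $x\le\sum_{j>t+1}u_j$.

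Move its first set-up to period $t$, leave stock $x+u_{t+1}$ there, and keep all later production quantities. The stock in every period after $t$ rises by $u_{t+1}-d_{t+1}$. The stock of the one-set-up plan rises by the same amount when its start moves from $t+1$ to $t$. In period $t$ itself, $x+u_{t+1}\le\sum_{j>t}u_j$. Hence the saving does not fall, which proves the claim.

We now show by induction on $k$ that

$$G_t(k)-G_t(k-1)\le G_t(k)/k\quad\text{for all }t. \tag{3}$$

For $k=1$ this is an equality. Suppose it holds for $k$. Choose $x$ optimal in (2) for $V_t(k+2)$, and use the same $x$ for $V_t(k+1)$. Then

$$G_t(k+1)-G_t(k)\le E[G_\tau(k)-G_\tau(k-1)]\le E\,G_\tau(k)/k\le G_t(k)/k.$$

This says that $G_t(k+1)/(k+1)\le G_t(k)/k$, which is equivalent to (3) for $k+1$. Finally, $G(2)\le2G(1)$ is (1) for $m=2$. □

Every other case of (1) can fail, even when the costs and the demand distribution are all stationary.

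**Example:** Let $h_t=1$ and $c=0$. Let the demands be independent, each equal to 1 with probability $1/3$ and to 2 with probability $2/3$. Then (see appendix)

$$V(n-j)-V(n-j+1)=\frac{21}{10}\Big(1-\big(-\tfrac19\big)^{j}\Big),\qquad 1\le j\le n/2. \tag{4}$$

Thus (1) fails at $m=n-j$ for every odd $j\le n/2-1$. In particular, it fails at $m=n-1$ for every $n\ge4$. For $n=4$ we have $V(2)=119/27$, $V(3)=63/27$ and $V(4)=0$. □

The failure is much larger when early demands carry information about later ones. We measure this information in two ways.

A scenario has a *branching* in period $t+1$ if $v_{t+1}\ne v_t$. An instance has *at most $r$ branchings* if no scenario has more than $r$.

A *forecast* selects, for each node of a period $t<n$, one node of period $t+1$ contained in it. Following these selections from $v_t$ leads to a single scenario $f_t$, the prediction made in period $t$. A scenario has a *surprise* in period $t+1$ if $v_{t+1}$ is not the selected node. Otherwise $f_{t+1}=f_t$. An instance has *at most $r$ surprises* if, for some forecast, no scenario has more than $r$.

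Every surprise is a branching, but surprises can be far fewer. A single disruption at an unknown date gives one surprise and many branchings. Selecting the largest node, as in [ST83], always gives at most $\log_2|\Omega|$ surprises, since each surprise at least halves the node.

Our main result is the following construction. For a given integer $M\ge1$, let $\phi_r(k)$ be the number of vectors in $\{1,\dots,M\}^{r+1}$ whose entries sum to at most $k$. Note that

$$\phi_r(k)=\binom{k}{r+1}\qquad\text{for }0\le k\le M.$$

**Theorem 1.** *For all $r\ge0$, $M\ge1$ and $\varepsilon>0$, there is an instance with stationary holding cost and at most $r$ surprises in which, whatever the value of $c\ge0$,*

$$|G(k)-\phi_r(k)|<\varepsilon\qquad\text{for all }k\ge0.$$

*If $M=1$, the instance has at most $r$ branchings and $V(r+2)=0$.*

**Proof:** Let $N\ge2$ be an integer. A *run of rank* 0 is a list of $M$ *stations*. A run of rank $s\ge1$ is a list of $M$ stations, each with $N$ runs of rank $s-1$ attached to it. A station has the rank of its run.

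Take one run of rank $r$, and number all stations $1,\dots,Z$ in depth-first order. That is, list a station, then the full contents of its attached runs, one after another, and then the next station of its own run. Put

$$U=N^Z,\qquad L_z=U-N^{Z-z}\quad(1\le z\le Z).$$

The *range* of a station, or of a run, is the set of values $L_z$ belonging to it and to all its descendants. Each range is a set of consecutive terms of the increasing sequence $(L_z)$.

A scenario is a walk that starts at station 1. From a station it either advances along the current run or moves to the first station of an attached run. Advancing from the last station of a run ends the walk. All walks are equally likely.

A walk spends one period at each station of positive rank that it visits, and $|\Omega|N^z$ periods at a station $z$ of rank 0. Cumulative demand is $L_z$ while the walk is at $z$, and $U$ once it has ended. We take $n$ large enough that $D_n=U$ in every scenario, and we set $h_t=h:=1/(UN^r)$.

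The demand history identifies the walk so far, and all walks through a given station have the same history up to that station. The forecast "stay on the current run" has at most $r$ surprises. Branchings occur only on leaving stations of positive rank. So for $M=1$ there are at most $r$ branchings, and the plan $X_t=D_t$ has at most $r+2$ levels, which gives $V(r+2)=0$.

Consider any plan with levels in $\mathcal L$. Its last level is $U$, so $c$ plays no part. Its saving over the one-set-up plan is $hE\sum_t(U-X_t)$. Say that the plan *captures* a station $z$ of rank 0 if $X_t=L_z$ in some period spent at $z$.

Exactly one scenario visits such a station. Its contribution to $E\sum_t(U-X_t)$ is therefore at most $N^zN^{Z-z}=U$, with equality if $X_t=L_z$ throughout the stay. If the station is not captured, it contributes at most $U/N$. There are $M^{r+1}N^r$ stations of rank 0. A scenario spends at most $rM$ periods at other stations, and $U-X_t\le U/N$ in each. Hence a plan that captures $F$ stations saves at most

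$$\frac{F}{N^r}+\frac{M^{r+1}+rM}{N}. \tag{5}$$

For the lower bound on $G(k)$, let $X_t=D_t$ at the first $k$ stations visited and $X_t=U$ afterwards. This plan has at most $k+1$ levels. The walk to a station of rank 0 is specified by the number of stations visited in each of $r+1$ runs, together with $r$ choices among $N$ attached runs. So exactly $N^r\phi_r(k)$ stations of rank 0 are among the first $k$ stations of their walk. Each contributes $U$, and therefore $G(k)\ge\phi_r(k)$.

For the upper bound we prove the following claim by induction on $s$. *If a plan uses at most $k$ levels from the range of a run of rank $s$, in every scenario entering that run, then it captures at most*

$$N^s\phi_s(k)+sM^{s+1}N^{s-1} \tag{6}$$

*stations in that range.*

For $s=0$ it captures at most $\min\{k,M\}=\phi_0(k)$ stations. Let $s\ge1$. At each station of the run the plan holds one level, the same in all scenarios through that station. Call the station *live* if this level lies in the station's range. Otherwise the level exceeds the whole range, and no descendant of the station is captured. Different stations of the run have disjoint ranges, so at most $\min\{k,M\}$ of them are live.

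Consider the $l$-th live station. Every scenario through it has used the $l$ distinct levels held at the first $l$ live stations. At most one of its attached runs has any of these levels in its range, and that run accounts for at most $M^sN^{s-1}$ stations of rank 0. A scenario entering any other attached run can use at most $k-l$ levels from the range of that run. By induction, the number of captured stations is at most

$$\sum_{l=1}^{\min\{k,M\}}\Big[N\big(N^{s-1}\phi_{s-1}(k-l)+(s-1)M^sN^{s-2}\big)+M^sN^{s-1}\Big].$$

Since $\phi_s(k)=\sum_{l=1}^{\min\{k,M\}}\phi_{s-1}(k-l)$, this is at most (6). The claim follows.

A plan with at most $k+1$ levels has at most $k$ levels other than $U$. Combining (5) with (6) for $s=r$ gives

$$0\le G(k)-\phi_r(k)\le\frac{(r+1)M^{r+1}+rM}{N}.$$

It remains to take $N$ large. □

For $r=1$ and $\varepsilon<1/4$, the theorem makes $Y_n$ *strictly concave* on $\{1,\dots,M+1\}$. Thus one surprise can reverse the conclusion of [TJ91] on a range of any length. With no limit on surprises, nothing of the shape remains.

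**Corollary 1.** *For any numbers $y_1>y_2>\dots>y_p>0$ and any $c\ge0$, there is an instance with stationary holding cost in which $V(m)=y_m$ for $m=1,\dots,p$. Hence, with all costs stationary, $(Y_n(1),\dots,Y_n(p))$ can be any real sequence up to an additive constant.*

**Proof:** For $r=0,\dots,p-1$, take the instance of Theorem 1 with $M=1$, and let $V^r$ be its vector $(V(1),\dots,V(p))$. In this instance $V(m)=G(r+1)-G(m-1)$. So, as $\varepsilon\to0$, the vector $V^r$ tends to the vector with $r+1$ ones followed by zeros.

These limits form a basis of $\mathbb R^p$, in which $y$ has the positive coordinates $y_1-y_2,\dots,y_{p-1}-y_p,y_p$. For small $\varepsilon$ we therefore have $y=\sum_r\alpha_rV^r$ with all $\alpha_r>0$.

Extend the instances to a common horizon with zero demands, and add constants to their first demands so that these are distinct. Neither change affects $V^r$. Let $h^r$ be the holding cost of instance $r$, and put $h=\sum_r\alpha_rh^r$. Draw the demands from instance $r$ with probability $\alpha_rh^r/h$, and charge holding cost $h$. The first demand identifies $r$, so the problem separates and its cost vector is $\sum_r\alpha_rV^r=y$.

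For the last assertion, subtract $mK$ from the $m$-th term of the given sequence, with $K$ large enough to make it strictly decreasing. Then add a constant to make it positive. □

We next show that the growth in Theorem 1 cannot be exceeded. The inequality is modelled on the standard one for monotone submodular functions [NWF78], which has the coefficient $j/k$.

**Theorem 2.** *If an instance has at most $r$ surprises, then for all $a\ge1$ and $r+1\le j\le k$,*

$$V(a)-V(a+j)\ \ge\ \frac{\binom{j}{r+1}}{\binom{k}{r+1}}\,\big(V(a)-V(k+1)\big). \tag{7}$$

*In particular, $G(k)/\binom{k}{r+1}$ is nonincreasing for $k\ge r+1$. For $a=1$ and each choice of $r,j,k$, the coefficient in (7) is best possible, even with stationary costs.*

**Proof:** Let $X$ be optimal for $V(k+1)$, with levels in $\mathcal L$. Let $i(t)$ be the number of its set-ups in periods $1,\dots,t$. Let $x_l(\omega)$ be its $l$-th smallest level in scenario $\omega$, with $x_l(\omega)=U$ if there is no such level or if $l=\infty$.

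Fix $R\subseteq\{1,\dots,k\}$ with $|R|=j$. We build a plan $X'$ that keeps only the levels indexed by $R$, predicting them from the forecast. Put $R^+=R\cup\{k+1\}$ if $k\in R$, and $R^+=R$ otherwise. Let $\rho(t)$ be the least element of $R^+\cup\{\infty\}$ that is at least $i(t)$.

Say that a *failure* occurs in period $t+1$ if there is a surprise in that period and $i(t)\notin R^+$. Define

$$X'_t=\begin{cases}x_{\rho(t)}(f_t)&\text{before the first failure;}\\ U&\text{from the first failure on.}\end{cases}$$

The value $X'_t$ depends only on the node $v_t$. Since $f_t\in v_t$, we have $x_{i(t)}(f_t)=X_t$. Hence $X'_t\ge X_t\ge D_t$. Moreover, $X'_t=X_t$ if $i(t)\in R^+$ and no failure has occurred.

Suppose there is no failure through period $t+1$. There are two cases.

- If $i(t)\in R^+$, then $X'_t=X_t\le X_{t+1}\le X'_{t+1}$. If also $\rho(t+1)=\rho(t)$, then $i(t+1)=i(t)$, and so $X'_{t+1}=X'_t$.
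- If $i(t)\notin R^+$, there is no surprise in period $t+1$, so $f_{t+1}=f_t$. Also $i(t+1)\le i(t)+1\le\rho(t)$. Hence $\rho(t+1)=\rho(t)$ and $X'_{t+1}=X'_t$.

Thus $X'$ is a plan, and before a failure it changes only when $\rho$ does. It has at most $j$ levels that come from indices in $R$. Any other level is $U$, or comes from $\rho(t)=k+1$. In the latter case $k\in R$, so $i(t)=k+1$; no failure can follow, and this is the last level. So $X'$ has at most $j+1$ levels.

Now choose $R$ uniformly at random, and fix a scenario and a period $t$. We have $X'_t=X_t$ provided that $R^+$ contains $i(t)$, and contains $i(s)$ for every $s<t$ with a surprise in period $s+1$. This asks $R$ to contain a fixed set of at most $r+1$ indices. It therefore has probability at least $\pi:=\binom{j}{r+1}/\binom{k}{r+1}$.

Let $A$ be optimal for $V(a)$, and put $X''_t=\min\{A_t,X'_t\}$. This is a plan whose levels are levels of $A$ or of $X'$. The last levels of these two plans either coincide, or the larger one is unused. So $X''$ has at most $a+j$ levels. Averaging over $R$,

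$$E_R[A_t-X''_t]=E_R(A_t-X'_t)^+\ge\pi\,(A_t-X_t)^+\ge\pi\,(A_t-X_t).$$

Multiply by $w_t$, sum over $t$, and take expectations over the scenarios. Some $R$ does at least as well as the average, which proves (7). Sharpness follows from Theorem 1 with $M=k$ and $\varepsilon\to0$. □

A bound on branchings gives a stronger conclusion. The proof starts from the device of [TJ91], who merge two schedules and deal out their set-ups alternately. We deal out levels instead, and then remove their dependence on the future.

**Theorem 3.** *If an instance has at most $r$ branchings, then for all integers $1\le a\le m\le b$ with $a<b$,*

$$V(m+r)\ \le\ \frac{b-m}{b-a}\,V(a)+\frac{m-a}{b-a}\,V(b). \tag{8}$$

**Proof:** Put $q=b-a$. Let $X^1,\dots,X^q$ consist of $b-m$ copies of an optimal plan for $V(a)$ and $m-a$ copies of an optimal plan for $V(b)$. In each scenario, list the levels of all $q$ plans, with multiplicity, as

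$$\lambda_1(\omega)\le\lambda_2(\omega)\le\cdots.$$

The list has at most $(b-m)a+(m-a)b=qm$ entries.

Let $\nu_t$ be the number of entries smaller than $D_t$. It is nondecreasing in $t$. A level smaller than $D_t$ can be held only before period $t$, so $\nu_t$ is constant on each node of period $t$. The values $X^1_t,\dots,X^q_t$ occupy $q$ different places in the list, and none is smaller than $D_t$. Hence the list has at least $\nu_t+q$ entries, and

$$\lambda_{\nu_t+1}+\dots+\lambda_{\nu_t+q}\le X^1_t+\dots+X^q_t. \tag{9}$$

For $e=1,\dots,q$, let $j_e(t)$ be the index in $\{\nu_t+1,\dots,\nu_t+q\}$ that is congruent to $e$ modulo $q$. Define

$$W^e_t=\min_{\omega\in v_t}\lambda_{j_e(t)}(\omega).$$

This value is constant on $v_t$ and is at least $D_t$. It is nondecreasing in $t$, because $j_e(t)$ does not decrease and $v_{t+1}\subseteq v_t$. So $W^e$ is a plan.

The value $W^e_t$ changes only when $j_e(t)$ or $v_t$ changes. Along any scenario, $j_e(t)$ changes at most $m-1$ times, since it lies in one residue class of $\{1,\dots,qm\}$. The node changes at most $r$ times. Thus $W^e$ has at most $m+r$ levels.

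By (9), $\sum_eW^e_t\le\sum_eX^e_t$ in every period and scenario. The cheapest of the plans $W^e$ therefore costs no more than the average of the plans $X^e$, which is (8). □

Let $\check V$ denote the greatest convex function on the positive integers that does not exceed $V$.

**Corollary 2.** *If an instance has at most $r$ branchings, then for all $m\ge1$,*

$$V(m+r)\le\check V(m)\qquad\text{and}\qquad V(m)\le(r+1)\check V(m).$$

*For every $r\ge1$, neither the shift $r$ nor the factor $r+1$ can be reduced, even with stationary costs.*

**Proof:** Both inequalities are immediate if $\check V(m)=V(m)$. Otherwise there are $a<m<b$ with $\check V(m)=\ell(m)$, where $\ell(m)$ denotes the right-hand side of (8). This gives the first inequality.

For the second, put $m'=\max\{a,m-r\}$. Then $V(m)\le\ell(m')$, by monotonicity if $m'=a$ and by (8) otherwise. We have $b-m'\le b-m+r\le(r+1)(b-m)$ and $m'-a\le m-a$. Since $V\ge0$, it follows that $\ell(m')\le(r+1)\ell(m)$.

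In the instance of Theorem 1 with $M=1$, we have $V(r+2)=0$. Hence

$$\check V(2)\le\frac{r}{r+1}V(1),\qquad \check V(r+1)\le\frac{1}{r+1}V(1),$$

while $V(r+1)/V(1)\to1$ as $\varepsilon\to0$. The first bound rules out the shift $r-1$, and the second rules out any factor below $r+1$. □

With $r=0$, Theorem 3 recovers the convexity theorem of [TJ91] for stationary set-up costs. Each branching then costs one set-up in the worst case. Surprises cannot take the place of branchings here: for $G(k)$ close to $\binom k2$ on $\{0,\dots,M\}$, no fixed shift satisfies (8) as $M\to\infty$.

The construction also explains the contrast with multiple stopping. A set-up commits the planner to a quantity as well as a date. A small lot is useful because it keeps cumulative production low enough to profit from later information, and profiting from that information takes further set-ups. Set-ups thereby become complements.

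The instances of Theorem 1 use dependent demands, very long horizons and widely varying quantities, so they describe the worst case only. For independent demands, Proposition 1 and the Example settle which cases of (1) always hold. We do not know whether (8) holds for independent demands with an absolute constant in place of $r$.

## Appendix

### Details for the Example

Put $\delta_j=\frac{21}{10}\big(1-(-\frac19)^j\big)$ for $j\ge0$. Then $\delta_0=0$, and for $j\ge1$,

$$0<\delta_j\le\tfrac73,\qquad \delta_j+\tfrac19\delta_{j-1}=\tfrac73. \tag{10}$$

Let $\psi(j)=\delta_1+\dots+\delta_j$, with $\psi(j)=0$ for $j\le0$.

In recursion (2), put $j=n-t+1-m$, the number of periods that must pass without a set-up. Let $s=\tau-t-1$ be the number of periods skipped after the set-up in period $t$. The next state then has $j-s$ in place of $j$. We show that $V_t(m)\ge\psi(j)$ always, with equality when $n-t+1\ge2j$. Taking $t=1$ gives (4).

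We prove the lower bound by backward induction on $t$. It holds for $t=n+1$, for $m=0$, and for $j\le0$. Otherwise it suffices to check that

$$\gamma_t(x)\ge E[\psi(j)-\psi(j-s)] \tag{11}$$

for every integer $x\ge0$, since levels may be rounded down to integers. By (10), the right-hand side is at most $\frac73Es$. If $t=n$ or $x=0$, then $s=0$ and (11) holds. For $t<n$ the remaining cases are as follows.

- If $x=1$, then $\gamma_t(x)=1$ and $Es=\frac13$.
- If $x=2$, then $\gamma_t(x)=2+\frac13$. Also $s\in\{1,2\}$, and $s=2$ with probability at most $\frac19$. The right-hand side of (11) is thus at most $\delta_j+\frac19\delta_{j-1}=\frac73$.
- If $x=3$, then $\gamma_t(x)\ge3+\frac43$. Also $Es\le1+\frac59+\frac1{27}=\frac{43}{27}$, so $\frac73Es<4$.
- If $x\ge4$, the stocks in the $s$ skipped periods are distinct nonnegative integers. The cost in each scenario is therefore at least $4+s(s-1)/2$. This is at least $\frac73s$, because $(s-3)(3s-8)\ge0$ for every integer $s$.

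For the upper bound, suppose $n-t+1\ge2j$ and use induction on $j$. If $j\le0$, producing each demand in its own period costs nothing. If $j\ge1$, take $x=2$. The number of remaining periods falls by $s+1\le2s$, so the hypothesis holds again with $j-s$ in place of $j$.

For $j=1$ the total cost is $\frac73=\psi(1)$. For $j\ge2$ at least four periods remain, so $s=2$ with probability exactly $\frac19$. By (10), the total cost is at most

$$\tfrac73+\tfrac89\psi(j-1)+\tfrac19\psi(j-2)=\psi(j).$$
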